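# Certified Topology from Pointwise Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying the topology of a thresholded function seems to require error control at every location, because one mistake can create a component or a hole. We show that it does not. On a simplicial complex whose faces have at most $k$ vertices, test each vertex at level $\alpha/k$, and report the empirical Betti numbers when the undecided vertices contain no critical face. For bounded or Gaussian observations, the probability of a wrong report is at most $\alpha$, whatever the number of vertices and the dependence between them. For smooth fields, pointwise tests at level $\alpha$ certify the isotopy type of a superlevel set. The discrete certificate runs in polynomial time. For categorical data on graphs and surfaces, its sample size is optimal at every law up to a constant, even against procedures designed for that law. On growing complexes, a random-subset threshold gives the sharp leading constant. A counterexample shows that no procedure has this optimality on all two-dimensional complexes.

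## 1 Introduction

The usual route to a confident topological statement has two steps. One builds a confidence band that holds at all locations at once, and then reports what every function in the band has in common. The band pays for all locations, although few of them may matter to the answer.

The GeoRARE paper (Anonymous, 2026) takes this route for the Betti numbers of thresholded interventional laws. With $M$ vertices and $Q$ treatment–context cells, its boxes carry the factor $\log(2MQ/\alpha)$, and its projection enumerates up to $2^M$ patterns. Its lower bound concerns fixed geometry. Scalable computation, growing complexes and sharp constants are left open.

**Contribution.** We show that the simultaneous confidence event can be dropped. Theorem 1 replaces the number of vertices by $k=\dim K+1$, under arbitrary dependence. The empirical active set may be wrong at many confidently classified vertices, and the certificate remains valid. Theorem 2 proves optimality at every categorical law for a class of complexes that contains all graphs and surfaces. Theorem 3 locates the sharp sample-size threshold. Proposition 4 shows that some restriction on the complex is necessary.

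Confidence sets for persistence diagrams commonly rest on uniform bands (Fasy et al., 2014). The bottleneck bootstrap (Chazal et al., 2018) and confidence regions for excursion sets (Sommerfeld et al., 2018) are more targeted, but they are asymptotic and still calibrate a maximum over features or over a contour. Zhang et al. (2026) give a one-sided bound for a monotone persistent rank, with multiplicity equal to the largest size of a minimal cut. Our guarantee is finite-sample and two-sided, and its multiplicity depends only on dimension.

Intersection–union tests need no correction to reject a union of null hypotheses (Berger, 1982). Here that would show only that the truth is not at a topological transition. We must also determine which of many regions between transitions contains it. For signs of individual parameters, this is the problem of directional errors (Finner, 1999; Heller & Solari, 2024).

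Two ingredients are adapted from earlier work. Critical faces are a simplicial counterpart of the minimal non-simple sets and critical kernels of digital topology (Ronse, 1988; Bertrand, 2007; Kong, 2018). The lower bound uses second moments of planted structures (Lyons, 1992; Addario-Berry et al., 2010) and spread measures (Talagrand, 2010). The main new step follows one critical face along a martingale that runs from the truth to the estimate.

**Further uses.** The same argument certifies an entire GeoRARE profile with no correction for vertices or cells. For smooth fields it certifies isotopy types and numbers of modes.

## 2 Structural targets and the certificate

Let $K$ be a finite simplicial complex on $V$ whose faces have at most $k$ vertices. Homology is taken over a fixed field. For $S\subseteq V$, let $\beta(S)$ be the vector of Betti numbers of the induced subcomplex $K[S]$. Given a fixed threshold $c$, the target at $\theta\in\mathbb R^V$ is
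$$\Psi(\theta)=\beta(S(\theta)),\qquad S(\theta)=\{v:\theta_v\ge c\}.$$
A procedure, possibly randomized, either reports a vector or abstains. It is *$\alpha$-honest* if, under every law in the model, it makes a wrong report with probability at most $\alpha$. It *succeeds* when it makes a correct report.

For a face $\tau$, define its active link
$$L(\tau,S)=\{\sigma\subseteq S\setminus\tau:\ \sigma\cup\tau\in K\}.$$
A nonempty face is *critical at $S$* if its active link has nonzero reduced homology. As usual, $\{\varnothing\}$ has nonzero reduced homology in degree $-1$.

**The certificate.** Given a sample mean $\bar Y$ and a set $U$ of undecided vertices, put $\widehat S=S(\bar Y)$. Report $\beta(\widehat S)$ if $U$ contains no face critical at $\widehat S$. Otherwise abstain.

This takes at most one link computation per face, so the running time is polynomial in the number of faces.

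Call $K$ *non-cancelling* if $\beta(S\cup v)\ne\beta(S\setminus v)$ whenever $\{v\}$ is critical at $S$. Adding $v$ changes the Euler characteristic by $1-\chi(L(\{v\},S))$. It therefore suffices that critical vertices have active links with $\chi\ne1$. This holds for graphs, where links are discrete sets, and for subcomplexes of triangulated surfaces, where links are cycles or disjoint unions of paths. It also holds for the cone over the octahedron, where active links are cones or spheres. These cases cover all occupancy complexes in GeoRARE's certification experiments.

## 3 A certification theorem with an optimality counterpart

**Theorem 1 (The multiplicity is the dimension).** *Let $K$ be any complex as above, and let $Y_1,\dots,Y_n$ be iid vectors with mean $\theta$ and arbitrarily dependent coordinates. The certificate is $\alpha$-honest in each of the following models.*

*(a) The vectors lie in $[0,1]^V$, $c\in(0,1)$, and, with $\ell=\log(2k/\alpha)$,*
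$$U=\Big\{v:\ |\bar Y_v-c|\le\sqrt{\frac{2c(1-c)\ell}{n}}+\frac{\ell+3}{3n}\Big\}.\tag{1}$$

*(b) The vectors are Gaussian with unknown covariance, $n\ge2$, and $U$ consists of the vertices at which the two-sided $t$-test of $\theta_v=c$ at level $\alpha/k$ does not reject.*

To see why, reveal the observations one at a time, so that the conditional mean of $\bar Y$ moves from $\theta$ to $\bar Y$. If the topology changes on the way, a critical face appears. It can stop being critical only by growing to include a vertex that is crossing the threshold at that moment. At most $k$ vertices are ever collected, and each is at the threshold when it is selected. They therefore all end up undecided, except with probability $\alpha$.

A factor of order $k$ is necessary for this certificate. Take the boundary of the cross-polytope with $k$ antipodal pairs and independent Gaussian coordinates. In each pair, give one vertex mean $c$ and let the other mean tend to infinity. The true complex is a sphere. If any threshold vertex is declared inactive, the certificate reports the Betti numbers of a cone. With pointwise level $\varepsilon$, this has limiting probability $1-(1-\varepsilon/2)^k$.

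For the rest of this section, the data are iid draws from a law $u$ on $V$. This is model (a) with one-hot vectors and $\theta=u$. Competing procedures may be designed for $u$, provided they are honest over all laws on $V$.

**Theorem 2 (Optimality at every law).** *For every $k$ and $\alpha,\delta\in(0,1)$ with $\alpha+\delta<1$, there are $\gamma>0$ and $C<\infty$ such that the following holds for every non-cancelling $K$, every $c\le1/(2k+1)$, and every law $u$.*

*(i) Let $n\ge\max\{1/c,1/\gamma\}$. If some $\gamma$-honest procedure succeeds at $u$ with probability at least $1-\gamma$ from $n$ draws, then the level-$\alpha$ certificate succeeds with probability at least $1-\delta$ from $n$ draws.*

*(ii) If some $\alpha$-honest procedure succeeds at $u$ with probability at least $1-\delta$ from $n_0$ draws, then so does the certificate for every $n\ge\max\{Cn_0,1/c\}$.*

Part (i) compares equal sample sizes, and part (ii) compares equal error levels. No constant depends on $K$ beyond its dimension. The floor $1/c$ asks for one expected observation at the threshold mass.

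The required sample size has an explicit description. Put
$$I_v=c\log(c/u_v)-c+u_v\in[0,\infty].$$
Let $D_t$ contain each vertex $v$ independently with probability $e^{-tI_v}$, and define
$$n_*(u)=\sup\big\{t>0:\ \mathbb P(D_t\text{ contains a face critical at }S(u))\ge\tfrac12\big\},\tag{2}$$
with $\sup\varnothing=0$. Let $I_{\min}$ be the smallest $I_v$ over vertices of inclusion-minimal critical faces.

**Theorem 3 (Sharp threshold on growing complexes).** *Fix $k$, and let $K$ be non-cancelling and $c\le1/(2k+1)$.*

*(i) There is $\gamma=\gamma(k)>0$ such that, whenever $\max\{1/c,1/\gamma\}\le n\le n_*(u)$, every $\gamma$-honest procedure abstains at $u$ with probability greater than $\gamma$.*

*(ii) Consider any sequence of such triples $(K,c,u)$ with $n_*<\infty$, $cn_*\to\infty$ and $n_*I_{\min}\to\infty$. For fixed $\alpha$ and $\eta>0$, the certificate succeeds with probability tending to one if $n\ge(1+\eta)n_*$.*

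For example, suppose the minimal critical faces are $N\to\infty$ disjoint faces of size $j$, and their vertices have margin $|u_v-c|=\rho=o(c)$. Then
$$n_*\sim\frac{2c\log N}{j\rho^2}.$$
The logarithm counts the ways in which the topology can actually change. Other vertices cost nothing.

**Proposition 4 (Cancellation prevents optimality).** *For every $s\ge2$ there are a two-dimensional complex with $2s^2+3$ vertices, a threshold $c\le1/7$, a finite family of laws, and an integer $n$ with the following properties. At each law in the family, some $0.1$-honest procedure succeeds with probability at least $0.9$ from $n$ draws. No single $0.1$-honest procedure does so at all of them from at most $sn/160$ draws.*

Thus a loss of order $\sqrt{|V|}$ is unavoidable on some complexes, regardless of computation. The proofs are in Appendices A–C.

## 4 Two uses of the stopping argument

### 4.1 Rarity profiles

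In the GeoRARE model there are $Q$ cells $(a,z)$. Given the cell counts, the outcomes are independent, and those in cell $(a,z)$ have law $u_{az}$. The profile is
$$\Theta(d,r)=\sum_{z,a,b}\omega_{abz}(d,r)\,\|\Psi(u_{az})-\Psi(u_{bz})\|^2,$$
with known reference weights $\omega$. Apply (1) in each cell with that cell's sample size, and abstain in empty cells.

**Corollary 5 (Profiles without simultaneous boxes).** *With $\ell=\log(2k/\alpha)$, the probability that all cells report and some report is wrong is at most $\alpha$. With $\ell=\log(2kQ/\alpha)$, the probability that some cell makes a wrong report is at most $\alpha$.*

The first choice gives an honest certificate of the entire profile. The second allows partial resolution. Give each abstaining cell any set containing all possible signatures, and take the resulting range of each profile value or signed contrast. These ranges cover simultaneously with probability at least $1-\alpha$.

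### 4.2 Smooth fields

Let $\mathbb B$ be a separable Banach space and $\mathcal X$ a compact metric space. Let $H:\mathcal X\times\mathbb B\to\mathbb R^q$ be continuous and affine in its second argument. Define the closed set
$$\Delta=\{f:\ H(x,f)=0\text{ for some }x\in\mathcal X\}.$$
Observe iid elements $Y_1,\dots,Y_n$ of $\mathbb B$ with mean $\theta$. At each $x$, test $H(x,\theta)=0$ in one of two ways.

(a) *Bounded data.* For all $x$, coordinate $j$ of $H(x,Y_1)-H(x,\theta)$ has absolute value at most $R_j$ and variance at most $\sigma_j^2$. With $\ell=\log(2q/\alpha)$, reject if for some $j$
$$|H_j(x,\bar Y)|>\sigma_j\sqrt{2\ell/n}+R_j(\ell+3)/(3n).$$

(b) *Gaussian data.* The $Y_i$ are Gaussian, each $H(x,Y_1)$ has an unknown nonsingular covariance, and $n>q$. Use Hotelling's test at level $\alpha$.

**Theorem 6 (Pointwise rejection identifies the component).** *In either model, the probability that all the tests reject while no path in $\mathbb B\setminus\Delta$ joins $\theta$ to $\bar Y$ is at most $\alpha$.*

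*In particular, let $\mathbb B=C^2(\mathcal M)$ for a closed manifold $\mathcal M$. Each of the following procedures makes a false assertion with probability at most $\alpha$.*

*(i) If $(\theta(x)-c,\nabla\theta(x))=0$ is rejected at every $x$, assert that $\{\theta\ge c\}$ is ambient isotopic to $\{\bar Y\ge c\}$.*

*(ii) If $(\nabla\theta(x),\nabla^2\theta(x)w)=0$ is rejected at every $x$ and unit vector $w$, assert that $\theta$ is Morse and has as many critical points of each index as $\bar Y$.*

Derivatives are taken in finitely many compact coordinate patches covering $\mathcal M$. Model (a) includes kernel density estimates, for which $\theta$ is the smoothed density. No bootstrap, covering number or random-field approximation is needed.

## 5 Discussion and conclusion

A topological certificate has to detect only one obstruction, and a martingale selects that obstruction without selection bias. This is why validity does not depend on the size of the domain. Power depends on how the critical faces are arranged, and (2) measures that dependence sharply.

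The guarantees bound the probability of a wrong report, not the error probability conditional on reporting. They concern topology and do not certify the status of individual vertices. The threshold must be fixed in advance, and observations must be independent across units. Optimality is proved for categorical data on non-cancelling complexes of fixed dimension. It is not claimed for correlated or smooth fields. It remains open whether pointwise tests also yield short confidence intervals for Betti numbers when the certificate abstains.

## Guide to the appendices

Appendix A proves validity on complexes. Appendix B proves optimality and the sharp threshold. Appendix C gives the counterexample, and Appendix D treats smooth fields.

We use Bernstein's inequality in the following form (Boucheron et al., 2013). If $Z$ is a sum of independent centered variables bounded in absolute value by $R$, and $\operatorname{Var}Z\le\nu$, then
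$$\mathbb P\big(|Z|>\sqrt{2\nu\ell}+R\ell/3\big)\le2e^{-\ell}.\tag{3}$$

## A Proof of Theorem 1 and Corollary 5

### A.1 Critical faces persist or grow

**Lemma 7.** *Let $S,S'\subseteq V$.*

*(i) If $\tau$ is critical at $S$, some $\tau'$ with $\tau\subseteq\tau'\subseteq\tau\cup(S\triangle S')$ is critical at $S'$.*

*(ii) If $\beta(S)\ne\beta(S')$, some face contained in $S\triangle S'$ is critical at $S'$.*

*(iii) If $\tau$ is critical at $S$ and $K$ is non-cancelling, then $\beta$ is not constant on the sets that agree with $S$ outside $\tau$.*

*Proof.* Let $\tau$ be a face, possibly empty, and let $v\notin\tau$. Consider the inclusion
$$L(\tau,S\setminus v)\subseteq L(\tau,S\cup v).\tag{4}$$
It is an equality if $\tau\cup v\notin K$. Otherwise, the quotient of the augmented chain complexes is the augmented chain complex of $L(\tau\cup v,S)$, shifted by one degree. By the long exact sequence, (4) fails to be an isomorphism on reduced homology exactly when $\tau\cup v$ is a critical face at $S$. Also, criticality of a face does not depend on whether its own vertices belong to $S$.

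For (i), flip the vertices of $S\triangle S'$ one at a time. When $v$ is flipped, replace the current face $\tau$ by $\tau\cup v$ if the latter is critical. Otherwise (4) is an isomorphism, and $\tau$ stays critical.

For (ii), some flip, say of $v$, changes $\beta$. By (4) with $\tau=\varnothing$, the face $\{v\}$ is critical after that flip. Apply (i) to the remaining flips.

For (iii), suppose $|\tau|\ge2$ and $v\in\tau$. The inclusion (4) for $\tau\setminus v$ is not an isomorphism, so one of its sides has nonzero reduced homology. Hence $\tau\setminus v$ is critical at $S\setminus v$ or at $S\cup v$. Repeat until one vertex remains, and use the definition of non-cancelling. ∎

### A.2 Following one face

**Lemma 8.** *Let $S_0,\dots,S_N$ be random subsets of $V$ adapted to a filtration $(\mathcal F_t)$, and let $U$ be another random subset. Suppose that for all $t\ge1$ and $v$,*
$$\mathbb P(v\notin U\mid\mathcal F_t)\le\varepsilon\quad\text{on }\{v\in S_{t-1}\triangle S_t\}.\tag{5}$$
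*Then the probability that $\beta(S_N)\ne\beta(S_0)$ and $U$ contains no face critical at $S_N$ is at most $k\varepsilon$.*

*Proof.* Put $\tau_0=\varnothing$. If $\tau_{t-1}=\varnothing$ and $\beta(S_t)=\beta(S_{t-1})$, put $\tau_t=\varnothing$. Otherwise Lemma 7(i) or (ii) gives a face $\tau_t$ critical at $S_t$ with
$$\tau_{t-1}\subseteq\tau_t\subseteq\tau_{t-1}\cup(S_{t-1}\triangle S_t).$$
Choose the first such face in a fixed order. The sequence $(\tau_t)$ is then adapted and increasing.

On the event in the statement, $\tau_N$ is critical at $S_N$, so it has a vertex outside $U$. By (5), the probability of this is at most
$$\sum_{t,v}\mathbb P(v\in\tau_t\setminus\tau_{t-1},\ v\notin U)\le\varepsilon\sum_{t,v}\mathbb P(v\in\tau_t\setminus\tau_{t-1})=\varepsilon\,\mathbb E|\tau_N|\le k\varepsilon.\qquad∎$$

### A.3 The two sampling models

*Bounded data.* Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$, and put
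$$Z_t=\frac1n\Big(\sum_{i\le t}Y_i+(n-t)\theta\Big),\qquad S_t=S(Z_t).\tag{6}$$
If $v\in S_{t-1}\triangle S_t$, then $c$ lies between $Z_{t-1,v}$ and $Z_{t,v}$. Hence, for some $y$ between $\theta_v$ and $Y_{t,v}$,
$$nc=\sum_{i<t}Y_{i,v}+y+(n-t)\theta_v.$$
This writes $c$ as an average of $n$ numbers in $[0,1]$. Concavity and nonnegativity of $x(1-x)$ give $(n-t)\theta_v(1-\theta_v)\le nc(1-c)$. Moreover,
$$n|\bar Y_v-c|\le1+\Big|\sum_{i>t}(Y_{i,v}-\theta_v)\Big|.$$
The last sum is independent of $\mathcal F_t$ and has variance at most $(n-t)\theta_v(1-\theta_v)$. Thus (3) gives (5) with $\varepsilon=\alpha/k$, and Lemma 8 proves Theorem 1(a).

*Gaussian data.* Let $\Sigma$ be the covariance and $s_v^2$ the sample variances. Write $b_v=t_{n-1,1-\alpha/(2k)}s_v/\sqrt n$, so that $U=\{v:|\bar Y_v-c|\le b_v\}$.

The mean $\bar Y$ is independent of $(s_v)$. For any $N$, we may therefore realize it as $\theta+\sum_{t\le N}\xi_t$, where the $\xi_t$ are iid $\mathcal N(0,\Sigma/(nN))$ and independent of $(s_v)$. Put $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, $S_t=S(\theta+\sum_{i\le t}\xi_i)$, and
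$$U_N=\{v:|\bar Y_v-c|\le b_v+\max_t|\xi_{t,v}|\}.$$
If $v\in S_{t-1}\triangle S_t$ and $v\notin U_N$, then $|\sum_{i>t}\xi_{i,v}|>b_v$. Given $\mathcal F_t$, this sum is centered Gaussian with variance at most $\Sigma_{vv}/n$, and it is independent of $s_v$, whose law is unchanged. The conditional probability is therefore at most $\alpha/k$.

Lemma 8 shows that the certificate based on $U_N$ errs with probability at most $\alpha$. As $N\to\infty$, the largest increment tends to zero in probability, so $\mathbb P(U_N\ne U)\to0$. This proves Theorem 1(b). ∎

*Profiles.* Condition on the cell counts. The second assertion of Corollary 5 is a union bound. For the first, we may assume that no cell is empty. Take the disjoint union of $Q$ copies of $K$, reveal all outcomes one at a time, and use (6) within each copy. Condition (5) holds as above. Lemma 7(ii) holds for the list of the $Q$ Betti vectors, because a critical face of one copy is critical in the union. The proof of Lemma 8 thus applies to this list. ∎

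## B Proof of Theorems 2 and 3

### B.1 Notation and Poisson comparison

Let $X_v$ be the counts, $S=S(u)$, and $m=nc\ge1$. Write $\pi_\lambda$ for the Poisson mass function and $u(\sigma)=\sum_{v\in\sigma}u_v$. For a constant $\zeta\ge0$, put
$$e_v=\begin{cases}m+\zeta\sqrt m,&v\in S,\\ \max\{0,m-\zeta\sqrt m\},&v\notin S,\end{cases}\qquad \Lambda_v(x)=(u_v/c)^xe^{m-nu_v},$$
with $0^0=1$. Then $\pi_{nu_v}=\Lambda_v\pi_m$. The function $\Lambda_v$ is nondecreasing for $v\in S$ and nonincreasing otherwise. Set $p_v=\Lambda_v(e_v)$ and $p_\sigma=\prod_{v\in\sigma}p_v$.

For $A\ge1$, call $v$ *$A$-near* if $|u_v-c|\le A/\sqrt n$. A probability measure $\mu$ on faces is *$A$-spread* if it is supported on faces critical at $S$ whose vertices are all $A$-near, and
$$\mu\{\tau:\tau\supseteq\sigma\}\le Ap_\sigma\quad\text{for every }\sigma\subseteq V.$$

Below, $a$ and $C$ denote positive constants depending only on $k,\zeta,A$, and "$n$ large" means that $n$ exceeds such a constant. Put $\kappa=1/(4k+2)$. For $n$ large, any set of at most $2k$ near vertices has mass at most $1-\kappa$.

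For any law $w$, conditioning independent Poisson counts on their total gives
$$\mathbb P_w(X_\sigma=x)=\frac{\pi_{n(1-w(\sigma))}\big(n-\sum_vx_v\big)}{\pi_n(n)}\prod_{v\in\sigma}\pi_{nw_v}(x_v).\tag{7}$$
Suppose $w(\sigma)\le1-\kappa$. By Stirling's formula, the fraction in (7) is at most a constant depending only on $k$. It is at least $a$ if $n$ is large and $|\sum_vx_v-nw(\sigma)|\le C\sqrt n$.

### B.2 Failure of the certificate produces a spread measure

**Lemma 9.** *Take $\zeta=\sqrt{2\ell}+(\ell+3)/3$. There is $A=A(k,\alpha,\delta)$ such that, for $n$ large, if the certificate succeeds with probability less than $1-\delta$, then an $A$-spread measure on minimal critical faces exists.*

*Proof.* Let
$$D=\{v\in S:X_v\le e_v\}\cup\{v\notin S:X_v\ge e_v\}.$$
Since $m\ge1$, this set contains both $U$ and $S\triangle\widehat S$. If $D$ contains no face critical at $S$, Lemma 7(i) shows that it contains none critical at $\widehat S$. The certificate then reports, and it is correct by Lemma 7(ii). Hence $D$ contains a face critical at $S$ with probability greater than $\delta$.

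Because $\mathbb E\|X/n-u\|_2^2\le1/n$, we have $\|X/n-u\|_\infty\le\sqrt{2/(\delta n)}$ with probability at least $1-\delta/2$. On that event every vertex of $D$ is $A_0$-near, where $A_0=\zeta+\sqrt{2/\delta}$.

So with probability at least $\delta/2$, the set $D$ contains a minimal critical face with $A_0$-near vertices. Let $\mu$ be the conditional law of the first such face in a fixed order. For $\sigma$ contained in a face of its support,
$$\mu\{\tau\supseteq\sigma\}\le\frac2\delta\,\mathbb P_u(\sigma\subseteq D)\le\frac{C_k}{\delta}\,p_\sigma .$$
The last step uses (7) and the bound $\Lambda_v(X_v)\le p_v$ on $\{v\in D\}$. Take $A=\max\{A_0,C_k/\delta\}$. ∎

### B.3 A spread measure defeats every procedure

**Lemma 10.** *There is $\gamma=\gamma(k,\zeta,A)>0$ such that, if $K$ is non-cancelling, $n\ge1/\gamma$, and an $A$-spread measure exists, then every $\gamma$-honest procedure abstains at $u$ with probability greater than $\gamma$.*

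*Proof.* Let $\mu$ be the measure, and let $\varphi(X)$ be the procedure's probability of reporting given the counts. For a face $\tau$, let $u^\tau$ be the law equal to $c$ on $\tau$ and proportional to $u$ elsewhere.

*Step 1: honesty forces $\mathbb E_{u^\tau}\varphi\le C\sqrt\gamma$ for $\tau$ in the support of $\mu$.* Rescaling can move other vertices across the threshold, so we first enlarge $\tau$. Put
$$h=\frac{2kA}{\kappa\sqrt n},\qquad R=\tau\cup\{v:|u_v-c|\le hc\}.$$
Choose $\tau'$ maximal among the faces critical at $S$ with $\tau\subseteq\tau'\subseteq R$. Then $\tau'$ is critical at every $S'$ that agrees with $S$ outside $R$. Indeed, apply Lemma 7(i) from $S$ to $S'$ and back. By maximality, neither application can enlarge $\tau'$.

Let $w=u^{\tau'}$. Outside $\tau'$ we have $w_v=\lambda u_v$, where $\lambda=(1-|\tau'|c)/(1-u(\tau'))$. For $n$ large, $u(\tau')\le1/2$ and $h\le\kappa$. Since $2kc\le1-2\kappa$,
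$$|\lambda-1|\le\frac{2kA}{\sqrt n}+2kch\le(1-\kappa)h\le\frac h{1+h}.$$
Thus each vertex outside $R$ lies strictly on the same side of $c$ under $w$ as under $u$.

The mass outside $\tau'$ exceeds $c$. There are therefore laws $w^\circ$ arbitrarily close to $w$ that equal $c$ on $\tau'$ and nowhere else. For these laws, $\tau'$ is critical at $S(w^\circ)$. By Lemma 7(iii), two sets agreeing with $S(w^\circ)$ outside $\tau'$ have different Betti vectors. Each is the active set of laws arbitrarily close to $w^\circ$, and every report is wrong for at least one of the two. Honesty and continuity give $\mathbb E_{w^\circ}\varphi\le2\gamma$, and hence $\mathbb E_w\varphi\le2\gamma$.

The laws $u^\tau$ and $w$ have the same support, and $|u^\tau_v/w_v-1|\le C/\sqrt n$ there. Their $n$-sample likelihood ratio thus has second moment at most $(1+C^2/n)^n$. Cauchy–Schwarz completes the step.

*Step 2: plant a face.* Let $G_v$ be the set of nonnegative integers in $[e_v,e_v+\sqrt m]$ if $v\in S$, and in $[e_v-\sqrt m,e_v]$ otherwise. This set is nonempty and lies within $(\zeta+1)\sqrt m$ of $m$. We have $\pi_m(G_v)\ge a$ for all $m\ge1$. This follows from the central limit theorem for large $m$, and from a single atom for bounded $m$.

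For a vertex of a face in the support of $\mu$, we have $\Lambda_v\ge p_v>0$ on $G_v$. Define $g_v=1/\Lambda_v$ on $G_v$ and $g_v=0$ elsewhere. Then
$$g_v\le1/p_v,\qquad g_v\,\pi_{nu_v}=\mathbf 1_{G_v}\pi_m.$$
Put $g_\tau=\prod_{v\in\tau}g_v(X_v)$. The two bounds following (7) give
$$\mathbb E_ug_\tau\ge a,\qquad\mathbb E_u\,g_{\tau_1}g_{\tau_2}\le C/p_{\tau_1\cap\tau_2},$$
and also
$$g_\tau(x)\,\mathbb P_u(X_\tau=x)\le C\,\mathbb P_{u^\tau}(X_\tau=x).$$
Given $X_\tau$, the other counts have the same law under $u$ and $u^\tau$. Step 1 therefore yields $\mathbb E_u[g_\tau\varphi]\le C\sqrt\gamma$.

*Step 3: average.* Let $g=\sum_\tau\mu(\tau)g_\tau$. Since $\mu$ is spread,
$$\mathbb E_ug^2\le C\sum_{\tau_1}\mu(\tau_1)\sum_{\sigma\subseteq\tau_1}\frac{\mu\{\tau_2\supseteq\sigma\}}{p_\sigma}\le C2^kA.$$
By Cauchy–Schwarz,
$$a-C\sqrt\gamma\le\mathbb E_u[g(1-\varphi)]\le C\sqrt{\mathbb E_u(1-\varphi)}.$$
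For small enough $\gamma$, this forces $\mathbb E_u(1-\varphi)>\gamma$, and $n\ge1/\gamma$ ensures that $n$ is large. ∎

### B.4 Optimality at every law

Lemmas 9 and 10 give Theorem 2(i) by contraposition.

For (ii), run the given procedure on $B$ independent blocks of $n_0$ draws. Report $\Psi(u)$ if at least a fraction $(\alpha+1-\delta)/2$ of the blocks report $\Psi(u)$, and otherwise abstain. By Hoeffding's inequality, some $B=B(k,\alpha,\delta)\ge1/\gamma$ makes this procedure $\gamma$-honest, with success probability at least $1-\gamma$ at $u$. It can ignore additional draws, so (i) applies for every $n\ge\max\{Bn_0,1/c\}$. ∎

### B.5 The sharp threshold

*Lower bound.* Take $\zeta=0$, so that $p_v=e^{-nI_v}$. We first show that if $v$ is not $A$-near, then $p_v\le9u_v/A^2$.

If $u_v\ge c/4$, then $I_v\ge(\sqrt{u_v}-\sqrt c)^2\ge(u_v-c)^2/(9u_v)$, and the claim follows from $e^{-x}\le1/x$. If $u_v<c/4$, then $c>A/\sqrt n$, so $1/c<m/A^2$. Hence
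$$p_v\le(eu_v/c)^m\le\frac{4u_v}c(e/4)^m\le\frac{4u_v}{A^2}\,m(e/4)^m\le\frac{4u_v}{A^2}.$$

With $A=6$, the set $D_n$ therefore contains a vertex that is not near with probability at most $1/4$. The probability in (2) is continuous and nonincreasing in $t>0$. So for $n\le n_*$, the set $D_n$ contains a critical face with near vertices with probability at least $1/4$. The conditional law of the first such face satisfies $\mu\{\tau\supseteq\sigma\}\le4p_\sigma$. Lemma 10 proves Theorem 3(i).

*Upper bound.* Suppose the success probability stays below $1-\delta$ along a subsequence, for some $\delta>0$. Take $\zeta$, $A$ and $\mu$ from Lemma 9. Since $m\to\infty$, eventually $e_v>0$, so vertices in the support of $\mu$ have $u_v>0$. For such a vertex, put $y=\log(u_v/c)$. Then
$$nI_v=m(e^y-1-y)\ge\tfrac m3\min\{y^2,|y|\}.$$
Consequently, uniformly over these vertices,
$$\log p_v\le-nI_v+\zeta\sqrt m\,|y|\le-nI_v+\zeta\Big(\sqrt{3nI_v}+\frac{3nI_v}{\sqrt m}\Big)=-(1-o(1))\,nI_v.$$
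Put $t=(1+\eta/2)n_*$, $q_v=e^{-tI_v}$ and $q_\sigma=\prod_{v\in\sigma}q_v$. As $n_*I_{\min}\to\infty$, we have $p_v/q_v\to0$ uniformly. The variable $W=\sum_\tau\mu(\tau)\mathbf 1\{\tau\subseteq D_t\}/q_\tau$ has mean one, and
$$\mathbb EW^2\le1+\sum_\tau\mu(\tau)\sum_{\varnothing\ne\sigma\subseteq\tau}\frac{Ap_\sigma}{q_\sigma}=1+o(1).$$
Thus $\mathbb P(W>0)\ge1/\mathbb EW^2\to1$. This contradicts (2), because $t>n_*$. ∎

## C Proof of Proposition 4

Let $h=s^2$. The base graph has vertices $a,b,e,w_1,\dots,w_h$ and edges $aw_i$, $bw_i$ and $ae$. For each $i$ modulo $h$, add a vertex $v_i$, cone it over the cycle $a\,w_i\,b\,w_{i+1}$, and add the edge $v_ie$.

The base has $\beta_1=h-1$, and any $h-1$ of the coned cycles form a basis of its first homology. Each $v_i$ fills one cycle and creates one new loop. Hence, when the base is active, the Betti vector is $(1,h-1,0)$ unless all $v_i$ are active, in which case it is $(1,h,1)$.

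Put $c=1/(8h)$. Let $u^0$ give mass $c$ to each $v_i$, mass $2c$ to each base vertex other than $a$, and the remaining mass, at least $1/2$, to $a$. Split the $v_i$ into $s$ blocks of size $s$. For each set $T$ containing one vertex per block, obtain $u^{(T)}$ by moving mass $\rho=\sqrt{80c/(sn)}$ from each vertex of $T$ to $a$. Here $n$ is taken sufficiently large.

For a known $T$, report $(1,h-1,0)$ if every base vertex has empirical mass at least $3c/2$ and $T$ has empirical mass at most $sc-s\rho/2$. This report is wrong only if some base vertex is inactive or all $v_i$ are active. By binomial monotonicity and Chebyshev's inequality, it is then made with probability at most $4/(nc)$ or $4c/(ns\rho^2)=1/20$, respectively. At $u^{(T)}$, the procedure abstains with probability at most $1/20+8(h+3)/(nc)$. All these bounds are at most $0.1$ for large $n$.

Now take $n'\le sn/160$ draws, so that $x=n'\rho^2/c\le1/2$. Let $\chi^2$ be the divergence of the uniform mixture of the $u^{(T)}$-samples from the $u^0$-sample. For independent uniform $T,T'$, the overlap $|T\cap T'|$ is binomial with parameters $s$ and $1/s$. Therefore
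$$1+\chi^2=\mathbb E\Big(1+\frac{\rho^2|T\cap T'|}c+\frac{h\rho^2}{u^0_a}\Big)^{n'}\le\exp(e^x-1+x/4)<2.2.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<0.55$. A $0.1$-honest procedure reports $(1,h-1,0)$ with probability at most $0.1$ under $u^0$. Its average success probability over the laws $u^{(T)}$ is thus below $0.65$. ∎

## D Proof of Theorem 6

### D.1 The first singular point

In each model we construct a random path from $\theta$ to $\bar Y$. It suffices to bound the probability that this path meets $\Delta$ and all tests reject.

*Bounded data.* Join the points $Z_t$ of (6) by segments. Let $T$ be the first $t$ for which $[Z_{t-1},Z_t]$ meets $\Delta$. On $\{T\le n\}$, the set of $x$ for which $H(x,\cdot)$ vanishes somewhere on this segment is nonempty and compact. The Kuratowski–Ryll-Nardzewski theorem gives an $\mathcal F_T$-measurable choice $x_*$ from it. Then $|H_j(x_*,Z_T)|\le R_j/n$, and
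$$H(x_*,\bar Y)=H(x_*,Z_T)+\frac1n\sum_{i>T}\{H(x_*,Y_i)-H(x_*,\theta)\}.$$
Condition on $\mathcal F_T$ and apply (3) to the $q$ coordinates. The test at $x_*$ rejects with conditional probability at most $\alpha$.

*Gaussian data.* Every centered Gaussian law on a separable Banach space is the time-one law of a Brownian motion with continuous paths (Bogachev, 1998). Since $\bar Y$ is independent of the residuals $(Y_i-\bar Y)$, we may write $\bar Y=\theta+B_1$, with such a motion $B$ independent of the residuals.

Let $T$ be the first time that $\theta+B_t$ lies in the closed set $\Delta$. On $\{T\le1\}$, choose $x_*$ measurably with $H(x_*,\theta+B_T)=0$. Condition on the path up to $T$. By the strong Markov property, $H(x_*,\bar Y)$ is centered Gaussian with covariance $(1-T)\Sigma(x_*)/n$, where $\Sigma(x)$ is the covariance of $H(x,Y_1)$. It is independent of the sample covariance at $x_*$, which keeps its Wishart law. Hotelling's statistic at $x_*$ is therefore distributed as $1-T$ times a null statistic, and it rejects with conditional probability at most $\alpha$.

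### D.2 Geometric consequences

For (i), take $\mathcal X$ to be the disjoint union of the coordinate patches. The complement of $\Delta$ is the open set of functions having $c$ as a regular value. A path in it can be replaced by a polygonal path, so consider one segment $(f_t)$.

Fix a Riemannian metric. Choose a smooth cutoff $\psi(t,x)$ equal to one near the compact set $\{f_t(x)=c\}$ and supported where $\nabla f_t\ne0$. The vector field
$$-\psi\,(\partial_tf_t)\,\nabla f_t/\|\nabla f_t\|^2$$
is $C^1$, and $f_t$ is constant along its trajectories near that set. Its flow therefore preserves the sign of $f_t-c$ and gives the ambient isotopy.

For (ii), take the product of the patches with the unit sphere. The complement of $\Delta$ is then the set of Morse functions. By compactness and the implicit function theorem, the number of critical points of each index is locally constant on this set in the $C^2$ topology. It is therefore constant along paths. ∎
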